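\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Payoff Heterogeneity Restores the Central Paradox\\ of the Inspection Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Inspection Game, the equilibrium crime rate does not depend on the penalty. Ishikawa and Fontanari argued that finite populations escape this paradox, because demographic noise ends the crime cycle and a high penalty makes it end in the extinction of crime. We show how far this mechanism extends to citizens who are not identical. Consider $N$ citizens and a comparable number of inspectors. Suppose the citizens share either the gain or the penalty, and that their gains and their net losses when caught lie in a fixed positive range. We prove that the mean time until a strategy is lost lies between $cNe^{cS}$ and $CNe^{CS}$, where $S$ is the sum of squared deviations of the net losses from their mean. Over long periods well below the lower bound, the average crime rate is close to its classical, penalty-independent value. Thus $(\ln N)^2$ atypical citizens, too few to alter the replicator equations, preserve the paradox for longer than any power of $N$. We also give an example with unbounded penalties. If all gains are equal and a small fixed fraction of citizens have capped liability, then with high probability crime survives for a time $\exp(N^c)$ under every penalty exceeding the cap by a fixed margin. Under penalties of at least $\sqrt N\ln N$, it almost certainly never dies out.
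\end{abstract}

\section{Introduction}

The Inspection Game sets citizens, who may commit a crime for a gain $g$ at the risk of a penalty $p$, against inspectors, who may pay a cost $k$ for the chance of a reward $r$. In its mixed equilibrium the crime rate is $k/r$, whatever the penalty \cite{Tsebelis}. The replicator dynamics does not remove this paradox. Its orbits are neutral cycles, and the crime rate averages to $k/r$ on each of them \cite{Andreozzi,HS}.

Ishikawa and Fontanari \cite{IF} proposed a way out. In a finite population, noise carries the system across the neutral cycles until a strategy disappears. Their simulations show that the probability $\rho_0$ that crime goes extinct does depend on $p$, and is close to one when $p$ is very large. All their citizens have the same payoffs, and they suggest heterogeneous payoffs as a next step.

Heterogeneity is known to matter in related models. Perc and Szolnoki \cite{PS} simulated a spatial inspection game with several punishing strategies, and Masuda \cite{Masuda} showed that unequal adaptation rates damp rock-paper-scissors oscillations. In the voter model, fixed individual preferences make the consensus time exponential in $N$, as found in \cite{MGR} and proved for a mean-field version in \cite{Borile}. Neutral cycles, by contrast, are lost in a time of order $N$ according to stochastic averaging \cite{DF}. The idea that diversity stabilizes coexistence is therefore not new. In those works, however, the stabilizing effect is already present in the deterministic limit. We know of no earlier rigorous bound on the absorption time of the imitation dynamics of \cite{IF}, with or without heterogeneity.

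We obtain two results, both for populations of comparable sizes. First, for bounded payoffs with a common gain or a common penalty, the lifetime of the crime cycle is of order $Ne^{\Theta(S)}$, where $S$ is the \emph{sum} of squared deviations of the citizens' net losses. This holds uniformly, from identical citizens to a macroscopic spread. It covers the whole range $1\ll S\ll N$, in which the deterministic limit is exactly that of \cite{IF} and yet absorption is far slower. Second, we show that the success of very high penalties can be reversed by a small minority who cannot pay the full fine.

Section~\ref{sec:game} describes the heterogeneous game. Section~\ref{sec:dyn} gives the imitation dynamics and states the theorems. The lower bound on the lifetime is proved in Sec.~\ref{sec:low} and the upper bound in Sec.~\ref{sec:up}. Section~\ref{sec:high} treats unbounded penalties, and Sec.~\ref{sec:disc} concludes. The transition probabilities and a drift lemma are in the appendices.

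\section{The heterogeneous Inspection Game}\label{sec:game}

There are $N$ citizens and $M$ inspectors. Citizen $i$ gains $g_i>0$ from a crime and pays $p_i>g_i$ if inspected, for a net loss $\ell_i=p_i-g_i$. These numbers belong to the individual and are not copied when a strategy is imitated. An inspection costs $k>0$ and earns $r>k$ if it finds a crime. No Crime and Not Inspect pay zero.

Write $\av f=N^{-1}\sum_if_i$, and let $\bar g,\bar\ell,\bar p$ be the mean gain, loss and penalty. Put
\[
h_i=\bar\ell-\ell_i,\qquad S=\sum_ih_i^2,\qquad \sigma^2=S/N,\qquad s=1+S .
\]
For our first theorem we assume, for a fixed $B>1$ and some $\theta\in[0,1]$, that
\begin{equation}\label{H}
M/N,\ g_i,\ \ell_i\in[1/B,B],\qquad g_i=\bar g+\theta h_i\quad\text{for all }i .
\end{equation}
The case $\theta=1$ is a common penalty with arbitrary gains, and $\theta=0$ is a common gain with arbitrary penalties. The game of \cite{IF} has $S=0$. Note that $S\le B^2N$.

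\section{Imitation dynamics}\label{sec:dyn}

We use the update rule of \cite{IF}. A random focal citizen plays a random focal inspector, and a model pair, drawn from the other individuals, also plays. Each focal player copies the corresponding model with probability equal to the positive part of their payoff difference divided by $\Delta$. We take $\Delta\ge(1+1/B)\max_i\{g_i,\ell_i,k,r-k\}$. The margin $1+1/B$, absent in \cite{IF}, is used only for the upper bound. Updates occur at Poisson rate $(N-1)\Delta$, so our unit of time is about $\Delta$ of the units in \cite{IF}.

Let $\eta_i=1$ if citizen $i$ is a criminal and $\eta_i=0$ otherwise. Let $X=\sum_i\eta_i$, let $Y$ count the inspectors who inspect, and put
\[
x=X/N,\quad y=Y/M,\quad G=\av{g\eta},\quad L=\av{\ell\eta},\quad \beta=(N-1)/(M-1).
\]
With $a=(1-y)G$ and $b=y(1-x)$, the rates (Appendix~\ref{appA}) are
\begin{equation}\label{rates}
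\begin{aligned}
\eta_i:0\to1&\ \text{ at rate } a,\qquad & Y\to Y+1&\ \text{ at rate }\beta My(1-y)\,x(r-k),\\
\eta_i:1\to0&\ \text{ at rate } b\ell_i,\qquad & Y\to Y-1&\ \text{ at rate }\beta My(1-y)(1-x)k .
\end{aligned}
\end{equation}
The only simultaneous change is $(X,Y)\to(X+1,Y-1)$. Initially each citizen is a criminal with probability $x_0\in(0,1)$ and each inspector inspects with probability $y_0\in(0,1)$, all independently. Let $\tau$ be the first time that $X\in\{0,N\}$ or $Y\in\{0,M\}$. Crime cannot be eradicated before $\tau$.

\begin{theorem}\label{T1}
Assume \eqref{H}. There are positive constants $c,C,N_0$, depending only on $B,k,r,x_0,y_0$, such that for $N\ge N_0$
\begin{equation}\label{main}
cNe^{cS}\le\EE\tau\le CNe^{CS}.
\end{equation}
Moreover, for every $t>0$ we have $\PP(\tau\le t)\le C(1+t)e^{-cS}/N$ and
\begin{equation}\label{avg}
\EE\left|\frac1t\int_0^tx(t')\,dt'-\frac kr\right|\le C\left(\frac1t+\frac1N+\frac{t}{Ne^{cS}}\right).
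\end{equation}
\end{theorem}

In particular, $\EE\tau$ is polynomially bounded in $N$ if and only if $S=O(\ln N)$. If $n\le N/2$ citizens differ from the rest by a fixed amount, then $S$ is of order $n$. Hence $n=\lceil(\ln N)^2\rceil$ already keeps the average crime rate at $k/r+o(1)$ over a superpolynomial time.

The constants in Theorem~\ref{T1} depend on the size of the penalty. Those in the next theorem do not.

\begin{theorem}\label{T2}
Fix $0<\mu\le k/(6r)$ and $0<g<p_0<p_1$, and let $M/N\in[1/B,B]$. Suppose all citizens have gain $g$, that $\lfloor\mu N\rfloor$ of them pay $p_0$ when caught, and that the others pay $p$. There are $c>0$ and $N_0$, independent of $p$, such that for $N\ge N_0$:
\begin{enumerate}
\item[(a)] for every $p\ge p_1$, with probability at least $1-\exp(-N^c)$ we have $x(t)\ge c$ for all $t\le\exp(N^c)$;
\item[(b)] for every $p\ge\sqrt N\ln N$, the probability that crime ever goes extinct is $\rho_0\le e^{-\sqrt N}$.
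\end{enumerate}
\end{theorem}

Below, $N$ is large, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\LL$ for the generator, and $\Gamma V$ for the sum over transitions of the rate times the squared jump of $V$. The lower bounds use a variant of the standard exponential drift estimate \cite{Hajek}, proved in Appendix~\ref{appB}.

\begin{lemma}\label{bar}
Let $\lambda\ge1$ and $\varepsilon,d>0$, let $\vartheta$ be a stopping time, and let $V(0)\le V_0$. Suppose that before $\vartheta$, as long as $V<V_0+d$, all possible jumps of $V$ have size at most $C/\lambda$, that $\Gamma V\le C\varepsilon$, and that $\LL V\le(C-c\lambda)\varepsilon$ when $V>V_0$. Then
\[
\PP(V\ge V_0+d\text{ at some time}\le\vartheta)\le C'\varepsilon e^{-c'\lambda}\,\EE\vartheta,
\]
where $c',C'>0$ depend only on $c,C,d$.
\end{lemma}

We also use the following consequence of the strong Markov property. If $\PP(\tau\le t_1)\ge P_1$ from every state in a set $\mathcal G$, then
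\begin{equation}\label{window}
\EE\int_0^\tau\one_{\mathcal G}\,dt\le t_1/P_1 .
\end{equation}
Indeed, the visits to $\mathcal G$ are covered by successive intervals of length $t_1$ that start in $\mathcal G$, and each is the last with conditional probability at least $P_1$.

\section{Damping of the replicator orbits}\label{sec:low}

Here we prove all of Theorem~\ref{T1} except the upper bound in \eqref{main}. A dot denotes differentiation along the drift. Let $\xi=\ln\frac{x}{1-x}$, $\zeta=\ln\frac y{1-y}$, $v=\av{h\eta}$ and $\omega=\theta(1-y)+y$. Since $G=\bar gx+\theta v$ and $L=\bar\ell x-v$,
\begin{equation}\label{drift}
\dot\xi=(1-y)\frac Gx-y\frac Lx=\bar g-\bar py+\omega\frac vx,\qquad \dot\zeta=\beta(rx-k).
\end{equation}
Both drifts are bounded, because $G/x$ and $L/x$ lie in $[1/B,B]$. As $|v|\le\sigma$, they reduce to the replicator equations of \cite{IF} when $S=o(N)$. The logarithmic form of the constant of motion of those equations is
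\[
E=-\beta k\ln x-\beta(r-k)\ln(1-x)-\bar g\ln y-\bar\ell\ln(1-y),
\]
and \eqref{drift} gives
\begin{equation}\label{Edot}
\dot E=\beta(rx-k)\,\omega\,v/x .
\end{equation}
Inspection first reforms the criminals who have most to lose. Those who remain have $h_i>0$ on average, so $E$ decreases when crime is rare. The effect is only of order $\sigma^2$, and we must separate it from the fluctuations of $v$.

\subsection{The composition of the criminal population}

For $\min_ih_i\le h\le\max_ih_i$, define $q(h,t)\in(0,1)$ along the random trajectory by
\[
\partial_tq=a(1-q)-b(\bar\ell-h)q,\qquad q(h,0)=x_0 .
\]
We regard $q$ as part of the state, and put $q_i=q(h_i,t)$, $\bar q=\av q$ and $u=\av{hq}$. We claim that
\begin{equation}\label{u}
0\le u\le C\min\{\bar q,\ \sigma^2(1-\bar q)\},\qquad \dot u\ge b\sigma^2\bar q-Cu .
\end{equation}
The derivative $q'=\partial_hq$ starts at $0$ and obeys $\partial_tq'=-[a+b(\bar\ell-h)]q'+bq$, so $q'\ge0$. The quantity $F=1-q-(\bar\ell-h)q'$ obeys $\partial_tF=-aF+b(\bar\ell-h)^2q'$, so $F\ge0$. Hence $|\partial_h\ln(1-q)|\le B$, and therefore $0\le q'\le C(1-\bar q)$. The bounds on $u$ now follow from $|h_i|\le B$ and
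\[
u=\frac1{2N^2}\sum_{i,j}(h_i-h_j)(q_i-q_j).
\]
Every term of this sum is nonnegative. Inserting the bounded factor $h_i+h_j$ therefore shows that $|\av{h^2q}-\sigma^2\bar q|\le Cu$. Since $\dot u=-(a+b\bar\ell)u+b\av{h^2q}$, this proves \eqref{u}.

To compare $\eta$ with $q$, put $B'=B-1/(2B)$ and $d_i=(B-\ell_i)/B'$, so that $0\le d_i\le1-c$. Let $f_i=(h_i/\sigma,1)\in\mathbb R^2$, or $f_i=(0,1)$ if $\sigma=0$. Then $\sum_i|f_i|^2\le2N$. Define
\[
U_n=\av{d^nf(\eta-q)},\qquad Z=\sum_{n\ge0}|U_n|^2\le C .
\]
The term $n=0$ gives $|v-u|\le\sigma\sqrt Z$ and $|x-\bar q|\le\sqrt Z$.

A flip of $\eta_i$ changes $\sqrt Z$ and $Z$ by at most $C|f_i|/N$. This is at most $C/\sqrt N$, and it is at most $C/s$ because $\sigma^2|f_i|\le C$. The drift of $\eta_i-q_i$ is $-(a+b\ell_i)(\eta_i-q_i)$, so $\LL U_n=-(a+bB)U_n+bB'U_{n+1}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Z}
\LL Z\le-bZ/B+C/N,\qquad \Gamma Z\le C/N .
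\end{equation}

\subsection{A Lyapunov function for the outer orbits}

Let $\tau_*$ be the first time that $E\ge4R$ or $Z\ge Z_*$, where the constants $R$ and $Z_*$ will be chosen below. Until $R$ is fixed, only constants with a subscript $R$ depend on it. Before $\tau_*$ the point $(x,y)$ stays in a compact subset of $(0,1)^2$. For $Z_*$ small in terms of $R$, we then have $x/2\le\bar q\le2x$ and $1-\bar q\le2(1-x)$. By \eqref{u}, the ratio $m=u/x$ satisfies
\[
0\le m\le C\min\{1,\ \sigma^2(1-x)/x\},\qquad \dot m\ge b\sigma^2/2-Cm .
\]
Let $K=\{x\le k/(4r),\,y\ge3/4\}$ and $K'=\{x\le k/(2r),\,y\ge1/2\}$. Take a smooth function $\psi:[0,1]^2\to[0,1]$ equal to $1$ on $K$ and to $0$ outside $K'$. Then
\[
(\psi m)^{\textstyle\cdot}\ge c\sigma^2\one_K-Cm\one_{K'},\qquad
\beta(rx-k)\omega m\le C\sigma^2x(1-x)-cm\one_{K'} .
\]
By \eqref{Edot}, for a small constant $\delta_1>0$,
\begin{equation}\label{step1}
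(E-\delta_1\psi m)^{\textstyle\cdot}\le\sigma^2\bigl[C_1x(1-x)-c_1\one_K\bigr]+C_R\,\sigma\sqrt Z .
\end{equation}

We next spread the decrease obtained in the corner $K$ around the whole orbit. Write $(\xi,\zeta)=\varrho(\cos\varphi,\sin\varphi)$, so that $E\asymp1+\varrho$. By \eqref{drift},
\[
\xi\dot\zeta\ge c|\xi|-C,\qquad-\zeta\dot\xi\ge c|\zeta|-C .
\]
Thus, for large $R$, we have $c/R\le\dot\varphi\le C/R$ on the annulus $R\le E\le4R$. Also, the points of this annulus with $\varphi\in[5\pi/8,7\pi/8]$ lie in $K$. Let $\chi$ be a smooth $2\pi$-periodic function with $\chi'=-1$ outside that arc. On the annulus,
\[
(R\chi(\varphi))^{\textstyle\cdot}\le-c+C\one_K,\qquad
(x\sin\varphi)^{\textstyle\cdot}\le x(1-x)\frac{\zeta\dot\xi}{\varrho}+\frac CR\le-cx(1-x)+\frac CR .
\]
The last step uses $|\zeta|\ge\varrho-|\xi|$ and $x(1-x)|\xi|\le1$.

Let $\Psi=\delta_2R\chi(\varphi)+Ax\sin\varphi$, multiplied by a smooth cutoff that vanishes near $\varrho=0$ and equals $1$ for $E\ge R$. Choose $\delta_2$ small, then $A$ large, then $R$ large. This gives
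\[
C_1x(1-x)-c_1\one_K+\dot\Psi\le-c_2<0\quad\text{on the annulus},
\]
and we can also ensure $\delta_1\psi m+\sigma^2|\Psi|+1\le R/3$ and $E(x_0,y_0)\le R/2$. Now fix $R$ and set
\[
V=E-\delta_1\psi m+\sigma^2\Psi+A'Z .
\]
For the first three terms, $\LL$ differs from the dot derivative by $O(1/N)$. By \eqref{Z} and \eqref{step1}, for $A'$ large,
\[
\LL V\le-c_2\sigma^2+C_R\sigma\sqrt Z-c_RA'Z+C/N\le(C-cs)/N
\]
on the annulus, before $\tau_*$. Finally take $Z_*\le1/A'$, so that $|V-E|\le R/3$ before $\tau_*$.

We have $\EE Z(0)\le C/N$. The bounded differences inequality \cite{McD}, applied to $x$, $y$ and $\sqrt Z$, shows that $E(0)\le R$ and $Z(0)\le Z_*/2$ with probability at least $1-Ce^{-cN}$. On this event, apply Lemma~\ref{bar} with $\lambda=s$, $\varepsilon=1/N$ and $\vartheta=t\wedge\tau_*$ twice: to $Z$ with $V_0=d=Z_*/2$, and to $V$ with $V_0=3R/2$ and $d=R$. Here $V>3R/2$ forces $E\ge R$, and $E$ cannot reach $4R$ before $V$ reaches $5R/2$. Using $S\le B^2N$, we obtain
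\begin{equation}\label{exit}
\PP(\tau_*\le t)\le C(1+t)e^{-cS}/N .
\end{equation}
Since $\tau\ge\tau_*$, this proves the tail bound and the lower bound in \eqref{main}.

Up to time $\tau_*$, the increment $\zeta(t)-\zeta(0)$ is bounded. It equals $\beta\int_0^t(rx-k)\,dt'+O(t/N)$ plus a martingale of variance at most $Ct/N$. Dividing by $t$ and using \eqref{exit} and $(Nt)^{-1/2}\le1/t+1/N$ gives \eqref{avg}.

\section{Birth-death process and the upper bound}\label{sec:up}

We now prove $\EE\tau\le CNe^{CS}$, from any initial state. We show that the composition of the criminal population is often typical. From a typical state, we then steer the counts to the boundary at a relative entropy cost of $O(s)$.

\subsection{Typical states}

Call an increase of $X$ a birth and a decrease a death. At a birth, the new criminal is uniform among the $n=N-X$ law-abiding citizens. At a death, criminal $i$ is chosen with probability $\ell_i/(NL)$, which lies between $B^{-2}/X$ and $B^2/X$. Put
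\[
\Sigma_1=\sum_ih_i\eta_i,\qquad\Sigma_2=\sum_ih_i^2\eta_i,\qquad\nu=\frac1{8B^2},\qquad
\Omega=\frac{\Sigma_1^2+As\Sigma_2}{(A+1)s^2x^\nu},
\]
where $A$ is a new large constant and $\Omega=0$ if $X=0$. Since $\Sigma_1^2\le XS$ and $\Sigma_2\le CX$, we always have $\Omega\le CN$. A state is \emph{typical} if $\Omega\le2$.

\begin{lemma}\label{comp}
Let $0<X<N$, and let $\EE^+$ denote the mean just after a birth or just after a death. Then $\EE^+\Omega-1\le(1-\epsilon)(\Omega-1)$, where $\epsilon\in(0,1]$ is determined by $X$ and the type of event. For a birth $\epsilon\asymp1/[Nx(1-x)]$, and for a death $\epsilon=2\nu/X$.
\end{lemma}

\begin{proof}
At a death, the chosen $h_i$ has mean $(\bar\ell\Sigma_1-\Sigma_2)/(NL)$ and second moment at most $C\Sigma_2/X$. Using $2\Sigma_1\Sigma_2\le\bar\ell\Sigma_1^2+\Sigma_2^2/\bar\ell$ and $\Sigma_2\le S$, we get
\[
\EE^+\Sigma_1^2\le(1-8\nu/X)\Sigma_1^2+Cs\Sigma_2/X,\qquad\EE^+\Sigma_2\le(1-8\nu/X)\Sigma_2 .
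\]
For large $A$, the mean of the numerator of $\Omega$ is thus multiplied by at most $1-4\nu/X$. For $X\ge2$, the factor $x^{-\nu}$ is multiplied by at most $1+2\nu/X$. Hence $\EE^+\Omega\le(1-2\nu/X)\Omega$, which is also true for $X=1$.

At a birth, the chosen $h_i$ has mean $-\Sigma_1/n$ and second moment $(S-\Sigma_2)/n$. With $x_+=x+1/N$, this gives
\[
x_+^\nu\,\EE^+\Omega\le(1-1/n)x^\nu\Omega+1/n .
\]
Since $x_+=(1-1/n)x+1/n$, concavity gives $(1-1/n)x^\nu+1/n\le x_+^\nu$. The claim follows with $\epsilon=1-(1-1/n)(x/x_+)^\nu\asymp1/n+1/X$.
\end{proof}

By \eqref{rates} and Lemma~\ref{comp}, $\LL\Omega\le-\Lambda(\Omega-1)$ with $\Lambda\asymp(1-y)+y(1-x)=1-xy$. As $\Omega-1\ge1-2\cdot\one_{\Omega\le2}$, Dynkin's formula yields
\[
\EE\int_0^\tau(1-xy)\,dt\le CN+C\,\EE\int_0^\tau\one_{\Omega\le2}\,dt .
\]
The function $\sum_{j=1}^{M-Y}1/j$ lies in $[0,1+\ln M]$. Its drift is at most $\beta y[k(1-x)-(r-k)x]\le-c+C(1-xy)$. A second use of Dynkin's formula therefore gives
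\begin{equation}\label{occ}
\EE\tau\le CN+C\,\EE\int_0^\tau\one_{\Omega\le2}\,dt .
\end{equation}
By \eqref{window}, it remains to show that $\PP(\tau\le CN)\ge e^{-Cs}$ from every typical state.

\subsection{A convex constant of motion}

Let $H=e^{-\kappa E}$, with $\kappa$ chosen so that the exponents of $x,1-x,y,1-y$ in $H$ sum to $\nu_0=\nu/8$. Both $H$ and $H^2$ are concave on $[0,1]^2$. The function $w=\max H-H$ is convex and has a nondegenerate minimum at the center $(k/r,\bar g/\bar p)$. We claim that $J=\sqrt w+A''w$ is convex for a large constant $A''$. We have
\[
\nabla^2\sqrt w=\frac{2w\nabla^2w-\nabla w\nabla w^{T}}{4w^{3/2}} .
\]
At a small distance $d$ from the center, the numerator is $O(d^3)$ plus a matrix that is positive semidefinite by the Cauchy--Schwarz inequality. Away from the center, $w\ge c$, and concavity of $H^2$ gives $\nabla w\nabla w^T\le H\nabla^2w$. In both regions $\nabla^2\sqrt w\ge-C\nabla^2w$, and the claim follows by continuity.

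The function $J$ is bounded, and it is at least $c$ times the distance to the center. Hence $|\nabla J|\ge c$ by convexity. At the center we let $\nabla J$ denote any subgradient of length $c$.

Let $z=\min\{x,1-x,y,1-y\}$, so that $H\ge z^{\nu_0}$. If $z$ is below a small constant $z_0$, then $J$ increases in the coordinate direction that lowers $z$, with slope at least $cz^{\nu_0-1}$.

\subsection{Change of measure}

For each of the five possible jumps $e=(e_1,e_2)$ of $(X,Y)$, let $T_e$ be its rate. Let $T_e^0$ be the same rate with $G,L$ replaced by $\bar gx,\bar\ell x$. By Appendix~\ref{appA}, $T_e\asymp T_e^0$ and
\begin{equation}\label{chi}
\sum_e(T_e-T_e^0)^2/T_e^0\le C(1-x)\Sigma_1^2/X .
\end{equation}
Moreover, each of the four jumps that move only one population has at least a fixed fraction of the corresponding total rate given by \eqref{rates}. Put
\[
j_e=e_1\partial_xJ/N+e_2\partial_yJ/M,\qquad\delta_e=\max\{sj_e,-1/2\},\qquad D=\sum_eT_e^0\delta_ej_e .
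\]
Since $J$ is conserved by the replicator equations, $\sum_eT_e^0j_e=0$.

Under a new law $\QQ$, let the counts jump at rates $T_e^0(1+\delta_e)$, with the citizen who switches chosen as under $\PP$. By convexity the drift of $J$ under $\QQ$ is at least $D$, so
\begin{equation}\label{D}
\EE_\QQ\int_0^\tau D\,dt\le C .
\end{equation}
Under $\QQ$ the counts evolve autonomously. Lemma~\ref{comp} can therefore be applied jump by jump, conditionally on their entire path. From a typical state, the conditional mean of $\Omega$ never exceeds $2$. Since also $\Sigma_1^2\le CX^2$, the conditional mean of the right side of \eqref{chi} is at most $Cs\,\Xi$, where
\[
\Xi=(1-x)\min\{X/s,\ sx^\nu/X\}.
\]

\begin{lemma}\label{Dlow}
Before $\tau$ we have $D\ge c/N$ and $D\ge c\,\Xi$.
\end{lemma}

\begin{proof}
We use $\delta_ej_e\ge\min\{sj_e^2,|j_e|/2\}$ and $s\le CN$. If $z\ge z_0$, some jump has rate at least $cN$ and $|j_e|\ge c/N$. Then $D\ge cs/N$, which suffices.

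If $z<z_0$, the two jumps that move only the population containing the rarest strategy have total rate at least $cNz$. Hence
\[
D\ge c\min\{sz^{2\nu_0-1}/N,\ z^{\nu_0}\}\ge c/N .
\]
We always have $\Xi\le sx^{\nu-1}/N\le sz^{2\nu_0-1}/N$. If $\min\{x,1-x\}\le z^{1/4}$, then bounding the minimum in $\Xi$ by a geometric mean gives $\Xi\le(1-x)x^{\nu/2}\le z^{\nu_0}$, and we are done.

Otherwise $z$ is $y$ or $1-y$, and both $x$ and $1-x$ exceed $z^{1/4}$. The jump of $Y$ alone that lowers $z$ has rate at least $cNz^{5/4}$, and it has $j_e>0$, so that $\delta_e=sj_e$. Therefore $D\ge csz^{2\nu_0-3/4}/N\ge cs/(Nx)\ge c\,\Xi$.
\end{proof}

Put $T_e^\QQ=T_e^0(1+\delta_e)$. By the Girsanov formula for jump processes \cite{KL}, the relative entropy of $\QQ$ with respect to $\PP$, for paths stopped at $\tau$, is
\[
\mathrm{Ent}=\EE_\QQ\int_0^\tau\sum_e\Bigl(T_e^\QQ\ln\frac{T_e^\QQ}{T_e}-T_e^\QQ+T_e\Bigr)dt
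\le\EE_\QQ\int_0^\tau\sum_e\frac{(T_e^\QQ-T_e)^2}{T_e}\,dt .
\]
As $\delta_e^2\le s\delta_ej_e$, the right side is at most $Cs\,\EE_\QQ\int_0^\tau(D+\Xi)\,dt$. By \eqref{D} and Lemma~\ref{Dlow}, we get $\mathrm{Ent}\le Cs$ and $\QQ(\tau\le CN)\ge1/2$. The entropy inequality $\QQ(\mathcal A)\ln[1/\PP(\mathcal A)]\le\mathrm{Ent}+\ln2$, valid for every event $\mathcal A$ \cite{KL}, gives $\PP(\tau\le CN)\ge e^{-Cs}$. With \eqref{window} and \eqref{occ}, this completes the proof of Theorem~\ref{T1}.

\section{The high-penalty regime}\label{sec:high}

We turn to Theorem~\ref{T2}. Put $\ell=p-g$. No constant in this section depends on $\ell$. For $p_1-g\le\ell\le\ell_*$, with $\ell_*$ any constant, \eqref{H} holds with $\theta=0$ and a larger $B$, and $S\ge cN$. Part (a) then follows from \eqref{exit}. We may therefore assume that $\ell$ exceeds a large constant.

Define the \emph{depth} of a group with $n$ members out of a possible $n_{\max}$ as $\sum_{j=n+1}^{n_{\max}}1/j$. It lies between $\ln\frac{n_{\max}+1}{n+1}$ and $\ln\frac{n_{\max}}n$. If $n\ge1$ and the group gains and loses members at per capita rates $\gamma_+$ and $\gamma_-$, the drift of its depth is at most $\gamma_--\gamma_+/2$.

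Let $X_c$ count the criminals among the $n_c=\lfloor\mu N\rfloor$ capped citizens. Let $D_1,D_2,D_3,D_4$ be the depths of $X_c$, $Y$, $N-X$ and $M-Y$, out of $n_c,M,N,M$ respectively. As long as the group in question is nonempty, \eqref{rates} gives
\begin{align*}
\LL D_1&\le Cy-c\one_{X_c\le n_c/2}, & \LL D_2&\le C(1-x)-c(1-y),\\
\LL D_3&\le g-\tfrac12\mu\ell y\one_{x\ge2\mu}, & \LL D_4&\le\beta y(rx-k/2)\le-cy+Cy\one_{x\ge2\mu}.
\end{align*}
Here we used $x\ge X_c/N$, the bound $L\ge\mu\ell$ for $x\ge2\mu$, and $2\mu r\le k/3$.

Put $W=D_4+A_1D_3/\ell$ and $V_1=D_1+A_2W$. For large constants $A_1$ and $A_2$,
\begin{equation}\label{W}
\LL W\le-cy+C/\ell,\qquad\LL V_1\le-y-c\one_{X_c\le n_c/2}+C/\ell .
\end{equation}
Thus $\LL V_1\le-c$ unless $X_c>n_c/2$ and $y<1/2$, in which case $V_1\le C+CD_3/\ell$. So there is a constant $v_1$ such that $\LL V_1\le-c$ whenever $V_1>v_1$ and $D_3\le\ell$. We take $v_1$ large enough that $V_1(0)\le v_1$ with probability at least $1-Ce^{-cN}$. While $V_1<v_1+1$, both $X_c/N$ and $1-y$ are at least $c$. There are two cases, separated by a small constant $\kappa<1/2$.

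\emph{Case $\ell<N^\kappa$.} Let $V_2=D_3+A_3D_2+A_4(1-x)$. While $V_1<v_1+1$, the drift of $1-x$ is at most $(\ell y-c)(1-x)$. Choosing $A_3$ and then $A_4$ large gives
\[
\LL V_2\le-2+\ell y\bigl[A_4(1-x)-\tfrac12\mu\one_{x\ge2\mu}\bigr].
\]
This is at most $-1$ unless $1-x\ge c$ and $y\ge c/\ell$, in which case $V_2\le v_2:=C+A_3\ln\ell$. Also $V_2(0)\le v_2$ with probability at least $1-Ce^{-cN}$.

Stop when $V_1\ge v_1+1$ or $V_2\ge v_2+1$. Until then $D_2,D_3\le C\ln\ell\le\ell$. For small $\kappa$, all four groups then have at least $N\ell^{-C}$ members, and the jumps of $V_1,V_2$ and the values $\Gamma V_1,\Gamma V_2$ are at most $\ell^C/N\le N^{-1/2}$. Apply Lemma~\ref{bar} to both functions with $\lambda=1/\varepsilon=\sqrt N$. The probability of stopping by time $t$ is at most $C(1+t)e^{-c\sqrt N}$, which proves (a) in this case.

\emph{Case $\ell\ge N^\kappa$.} Now $D_3\le1+\ln N\le\ell$ always. The count $N-X$ jumps at rate at most $C\ell(N-X)$, so $\Gamma(D_3/\ell)\le C/\ell$. Lemma~\ref{bar} applies to $V_1$ with $\lambda=1/\varepsilon=\min\{\ell,N\}$. For $t\le\infty$ it gives
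\begin{equation}\label{V1}
\PP(V_1\ge v_1+1\text{ at some time}\le t\wedge\tau)\le Ce^{-cN}+Ce^{-c\min\{\ell,N\}}\,\EE(t\wedge\tau).
\end{equation}
If $V_1(\tau)<v_1+1$, then $Y=0$ or $X=N$ at time $\tau$. From then on $b=0$ and no criminal ever reforms. This proves (a), and shows that $\rho_0$ is bounded by the right side of \eqref{V1} with $t=\infty$.

For (b) it remains to bound $\EE\tau$. Let $\mathcal G=\{Y\le C_2N/\ell\}$ with $C_2$ large. Before $\tau$ we have $y\ge1/M$, so \eqref{W} gives $\LL W\le-c/N+C\one_{\mathcal G}$. As $0\le W\le C\ln N$,
\[
\EE\tau\le CN\Bigl(\ln N+\EE\int_0^\tau\one_{\mathcal G}\,dt\Bigr).
\]
Before $\tau$, the count $Y$ decreases at rate at least $c/N$ and increases at rate at most $CN$. So with probability at least $cN^{-2}$, within time $1/N$ and before $Y$ increases, either $Y$ decreases or $\tau$ occurs. From $\mathcal G$ we thus have $\PP(\tau\le B)\ge(cN^{-2})^{C_2N/\ell}$. For $p\ge\sqrt N\ln N$, \eqref{window} now gives $\EE\tau\le e^{C\sqrt N}$. Hence
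\[
\rho_0\le Ce^{-cN}+Ce^{C\sqrt N-c\sqrt N\ln N}\le e^{-\sqrt N},
\]
which completes the proof of Theorem~\ref{T2}.

\section{Discussion}\label{sec:disc}

Demographic noise lets the penalty matter by bringing the crime cycle to an end. Theorem~\ref{T1} determines how long this takes. Under \eqref{H}, the mean lifetime is of order $N$ exactly when the standard deviation of the net losses is $O(N^{-1/2})$, and it is polynomial exactly when that deviation is $O(\sqrt{(\ln N)/N})$. Any fixed spread makes it exponential. In the meantime the crime rate averages to $k/r$, as in the classical analysis.

Theorem~\ref{T2} shows that letting the penalty grow with the population need not help. A very high fine removes most crime so quickly that inspection stops paying, and it collapses before the capped minority has reformed. That limited assets weaken deterrence is the familiar judgment-proof problem \cite{Shavell}. Here, however, every capped citizen still loses by being caught, and the minority can be an arbitrarily small fixed fraction.

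These results do not contradict the simulations of \cite{IF}, which concern identical citizens at $N=1000$. Our bounds are for large $N$, and the two constants in the exponents of \eqref{main} are not matched. We have not determined which absorbing state is finally reached in Theorem~\ref{T1}. Nor have we treated the limit $M/N\to0$, or fines proportional to the gain, for which $\theta<0$.

\appendix

\section{Transition probabilities}\label{appA}

A law-abiding citizen $i$ becomes a criminal when $i$ is focal, the model citizen $j$ is a criminal, the model inspector does not inspect, and imitation succeeds. A criminal $i$ reforms when $i$ is focal and inspected, the model citizen is law-abiding, and imitation succeeds. The probabilities per update are
\[
\frac1N\sum_j\frac{\eta_j}{N-1}(1-y)\frac{g_j}\Delta
\qquad\text{and}\qquad
\frac1N\,y\,\frac{N-X}{N-1}\,\frac{\ell_i}\Delta .
\]
Similarly, $Y$ increases and decreases with probabilities
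\[
\frac{Y(M-Y)}{M(M-1)}\,\frac{x(r-k)}\Delta\qquad\text{and}\qquad\frac{Y(M-Y)}{M(M-1)}\,\frac{(1-x)k}\Delta .
\]
Multiplying by $(N-1)\Delta$ gives \eqref{rates}.

As in \cite{IF}, the two focal players decide independently, and both can switch only in the jump $(1,-1)$. This jump accounts for a fraction $kY/[(M-1)\Delta]$ of the increases of $X$, and a fraction $NG/[(N-1)\Delta]$ of the decreases of $Y$. Before $\tau$, both fractions are at most $B/(B+1)$.

It follows that $T_e/T_e^0$ equals $G/(\bar gx)$ for $e=(1,0)$ and $(1,-1)$, and equals $L/(\bar\ell x)$ for $e=(-1,0)$. Under \eqref{H} these ratios are $1+O(|\Sigma_1|/X)$, and the rates are $O(X(1-x))$. For $e=(0,-1)$ the ratio is $1+O(|\Sigma_1|/N)$ and the rate is $O(N(1-x))$. For $e=(0,1)$ the ratio is $1$. All five ratios are bounded above and below by positive constants, and summing gives \eqref{chi}.

\section{Proof of Lemma \ref{bar}}\label{appB}

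For $0<\kappa\le1$, let $\Phi(z)=e^{\kappa\lambda z}-1-\kappa\lambda z$ if $z>0$, and $\Phi(z)=0$ otherwise. Then $\Phi$ is continuously differentiable and
\[
0\le\Phi''\le\kappa^2\lambda^2e^{\kappa\lambda\max(z,0)}=\kappa^2\lambda^2+\kappa\lambda\Phi' .
\]
This upper bound changes by at most a constant factor over one jump of $V$. By Taylor's formula,
\[
\LL\Phi(V-V_0)\le\Phi'(V-V_0)\,(\LL V+C_3\kappa\lambda\varepsilon)+C_3\lambda^2\varepsilon,
\]
with $C_3$ independent of $\kappa$. Choose $\kappa$ so that $C_3\kappa\le c/2$. The first term is then nonpositive if $\lambda\ge2C/c$. Otherwise it is $O(\varepsilon)$ as long as $V<V_0+d$. Stop at $\vartheta$ or when $V$ reaches $V_0+d$. Dynkin's formula bounds the required probability by a constant times $\lambda^2\varepsilon\,\EE\vartheta/\Phi(d)$. Since $\lambda^2/\Phi(d)\le C'e^{-c'\lambda}$ for $\lambda\ge1$, the lemma follows.

\end{document}
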